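# A Deterministic PTAS for k-Means Clustering in Input-Sparsity Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feldman, Monemizadeh and Sohler gave a randomized $(1+\epsilon)$-approximation for k-means clustering of $n$ points in $\mathbb R^d$ with running time $O(nkd+d\cdot\mathrm{poly}(k/\epsilon)+2^{\tilde O(k/\epsilon)})$. We give a deterministic algorithm whose leading term is the size of the input. If the points have $\mathrm{nnz}$ nonzero coordinates in total and at most $s$ each, it runs in worst-case time
$$O(\mathrm{nnz}+d+n\log k)+s\cdot\mathrm{poly}(k/\epsilon,\log n)+k^{O(k/\epsilon)},$$
with an absolute constant in the first term. For dense input this is $O(nd+n\log k)+d\cdot\mathrm{poly}(k/\epsilon)+k^{O(k/\epsilon)}$.

The algorithm uses a coreset obtained by rounding the input with small error in the spectral norm. It also handles upper and lower bounds on the cluster sizes.

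**Keywords:** k-means, deterministic algorithms, input sparsity, coresets

## 1. INTRODUCTION

The k-means problem asks for a partition of $n$ points in $\mathbb R^d$ into $k$ clusters that minimizes the total squared distance to the cluster centroids. When $k$ and $1/\epsilon$ are small compared with the data, an approximation scheme spends most of its time compressing the input. We ask whether this can be done without randomness in the time needed to read the input.

Inaba, Katoh and Imai [13] showed that $O(1/\epsilon)$ samples locate the centroid of a cluster well enough. Kumar, Sabharwal and Sen [16] turned this into a PTAS with running time $2^{(k/\epsilon)^{O(1)}}nd$. Feldman, Monemizadeh and Sohler [10] used weak coresets to obtain $O(nkd+d\cdot\mathrm{poly}(k/\epsilon)+2^{\tilde O(k/\epsilon)})$; see [14] for another route to this exponent. Later randomized sketches allow one to trade the term $nkd$ for $nd$ times logarithmic factors [9], or for $O(\mathrm{nnz})+n\cdot\mathrm{poly}(k/\epsilon)$ [5].

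Cohen-Addad, Saulpic and Schwiegelshohn [7] asked whether deterministic algorithms can compete with the randomized ones. Their Theorem 1.5 gives a deterministic PTAS with running time $k^{\log\log k+\epsilon^{-O(1)}}\mathrm{poly}(nd)+2^{k\log^3k\cdot\epsilon^{-O(1)}}$.

***Our results.*** Theorem 12 gives a deterministic PTAS with running time
$$O(\mathrm{nnz}+d+n\log k)+s\cdot\mathrm{poly}(k/\epsilon,\log n)+k^{O(k/\epsilon)}.$$
It outputs both the partition and the centers, and makes no assumption on the spread of the points.

The main point is the first term: the work per nonzero coordinate depends on none of $k,\epsilon,n,d$. The second term is $O(\mathrm{nnz})$ unless a single point holds a $1/\mathrm{poly}(k/\epsilon,\log n)$ fraction of all nonzeros. It is always $O(nd)+d\cdot\mathrm{poly}(k/\epsilon)$, so the theorem implies the PTAS of [10]. We know of no published algorithm with this running time, even a randomized one. Theorem 13 extends it to constraints on cluster sizes.

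The algorithm uses rounding and table look-ups, and its constants are large. Our coreset is also much larger than that of [10]; the gain is in the running time.

***Our techniques.*** Put $L\approx k/\epsilon+\log n$. Tables of size $2^{o(L)}$ are affordable, and they let us process $L^{0.9}$ low-precision numbers in one step. This helps only where the input is locally dense. We show that the remaining entries are negligible in the spectral norm, and obtain a deterministic dimension reduction in input-sparsity time.

Next we round the projected points. A grid would need about $\log(1/\epsilon)$ bits per coordinate. We use a constant number on average, by repeatedly correcting the rounding error in its own principal directions. Finally we search a small set of candidate centers.

Low precision suffices only after a rough solution has been subtracted. We therefore compute an $L^{O(1)}$-approximation first and improve it a constant number of times.

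***Other related work.*** Karthik and Minzer [15], building on [6], rule out time $2^{(k/\epsilon)^{1-\beta}}\mathrm{poly}(n,d)$ for every $\beta>0$ under Almost ETH, when $1/\epsilon=o(k/\mathrm{polylog}\,k)$. Our last term is thus nearly optimal.

Spectral dimension reduction for k-means comes from [11, 5]. It can be done deterministically in time $O(ndk/\epsilon)$ with Frequent Directions [18]. Coresets that preserve all partitions, and reference solutions that extra centers cannot improve, appear in [7]. Our tables descend from the Four Russians and mailman methods [1, 19]. Quantizing residuals in stages, and giving more bits to directions of larger variance, are classical ideas in signal compression [12]. The rough solution combines projection onto a line [3], Bang's choice of signs [2], and a simple form of the hierarchical reverse greedy algorithm of Costa and Farokhnejad [8].

## 2. PRELIMINARIES

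The points are the rows of an $n\times d$ matrix $A$, given by its nonzero entries. Put $N=\mathrm{nnz}+n+d$. We assume that $2\le k\le n$ and that $\epsilon$ is below a small absolute constant. All hidden constants are absolute. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_j$ for the $j$th singular value.

**Definition 1 (k-means clustering).** *A clustering $\mathcal C$ is a partition of $\{1,\dots,n\}$ into at most $k$ parts. For a matrix $X$ with $n$ rows, $\mathbf{cost}(X,\mathcal C)$ is the sum of squared distances from the rows to the centroids of their parts. Its minimum is $\mathbf{OPT}(X)$, and $\mathbf{OPT}=\mathbf{OPT}(A)$.*

We have $\mathbf{cost}(X,\mathcal C)=\|(I-\Pi)X\|_F^2=\|X\|_F^2-\mathrm{tr}(\Pi XX^T)$, where $\Pi$ is an orthogonal projection of rank at most $k$ that depends only on $\mathcal C$. Hence
$$\big|\sqrt{\mathbf{cost}(X,\mathcal C)}-\sqrt{\mathbf{cost}(X',\mathcal C)}\big|\le\|X-X'\|_F,\tag{1}$$
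$$\big|\mathbf{cost}(X,\mathcal C)-\mathbf{cost}(X',\mathcal C)-(\|X\|_F^2-\|X'\|_F^2)\big|\le k\|XX^T-X'X'^T\|.\tag{2}$$

Let $L$ be the least twentieth power of an integer with $L\ge\max\{k/\epsilon,\log_2 n,L_0\}$, for a large constant $L_0$. Put
$$g=L^{0.9},\qquad r=L^{1.1},\qquad \delta=L^{-3},\qquad F=2^{L^{0.95}}.$$
Then
$$F^{O(1)}=O(n+2^{k/\epsilon})\qquad\text{and}\qquad L^k\le k^{2k}F.\tag{3}$$
For the second bound, distinguish $k\le\sqrt L$ from $k>\sqrt L$. By *linear time* we mean $O(N)+sL^{O(1)}+F^{O(1)}$.

We use a real RAM with arithmetic, square roots and comparisons. The floor function is applied only to numbers of magnitude $L^{O(1)}$, and table addresses are polynomially bounded in the running time. Sparse entries are regrouped by bucket sort. Sparse vectors are combined using one scratch array of length $d$, whose used cells are cleared afterwards.

Given the $m\times m$ matrix $X^TX$, we can find in time $\mathrm{poly}(m,L)$ an orthogonal matrix $U$ such that, for all $j$, the last $m-j$ columns of $XU$ have squared spectral norm at most
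$$\sigma_{j+1}(X)^2+\delta^2\|X\|_F^2.\tag{4}$$
Indeed, a Jacobi rotation at the largest off-diagonal entry multiplies the squared off-diagonal Frobenius norm by at most $1-2/m^2$. Stop when that norm is at most $\delta^2\|X\|_F^2/2$, sort the diagonal, and apply Weyl's inequality. We call the columns of $U$ the *principal directions* of $X$. For $j<L^6$, (4) is at most $2\|X\|_F^2/(j+1)$.

**Lemma 2.** *Let $X$ have rows $x_i$, and let $X'$ arise from $X$ by setting entries to zero. If $\sum_{i:X'_{ij}\ne0}\|x_i\|^2\le\tau$ for every column $j$, then $\|X'\|^2\le\tau$.*

*Proof.* Omit zero rows. By Cauchy–Schwarz, $(\sum_iX'_{ij}v_i)^2\le\tau\sum_iX_{ij}'^2v_i^2/\|x_i\|^2$. The sum over $j$ is at most $\tau\|v\|^2$. □

Finally, cut a sequence $a_1\ge a_2\ge\dots\ge0$ into consecutive blocks of length $M$. Suppose $I$ avoids the first block and has at most $t$ indices in every other block. Each term in $I$ is at most the average of the preceding block, so
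$$\sum_{i\in I}a_i\le\frac tM\sum_ia_i.\tag{5}$$

## 3. THE CORESET CONSTRUCTION

The input is $A$ and a clustering $\mathcal C_0$ of positive cost. The output is a matrix $Z$ with $n$ rows. It is stored as a list of row *types* with multiplicities, and a pointer from every point to its type.

**Step 1: centering.** Take the centroid of each cluster of $\mathcal C_0$. Set to zero every coordinate in which fewer than half of the cluster's points are nonzero. Call the results $q_1,\dots,q_k$; each has at most $2s$ nonzeros. Let row $p$ of $Q$ be the vector $q_j$ of the cluster containing $p$, and put
$$R=A-Q,\qquad\Gamma=\|R\|_F^2.$$
This takes time $O(N)$. The matrix $R$ has at most $2N$ nonzeros, and at most $3s$ per row.

If a coordinate with mean $\mu$ is set to zero in a cluster of size $n_j$, it contributed at least $n_j\mu^2/2$ to the cost, and its contribution grows by $n_j\mu^2$. Hence $\Gamma\le3\,\mathbf{cost}(A,\mathcal C_0)$.

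**Step 2: projection.** By Lemma 6, find a matrix $V$ with $O(r)$ orthonormal columns that captures $R$, and an approximation $Y$ of $RV$. The first $k_0\le k$ columns of $V$ span the vectors $q_j$.

**Step 3: grouping.** Rotate the other columns of $Y$ to their principal directions, and rotate $V$ accordingly. Put $J=\lceil\log_2(1/\epsilon)\rceil$ and $m_i=2^ik$. Split $Y$ into groups, padding with zero columns if necessary:

- $Y_0$ has the first $k_0$ columns and the first $2k$ rotated columns.
- $Y_i$, for $1\le i\le J$, has the rotated columns $m_i+1,\dots,2m_i$.
- $Y_\infty$ has the rest.

**Step 4: quantization.** For $1\le i\le J$, replace $Y_i$ by the matrix $Z_i$ of Lemma 7 with accuracy $\eta_i=4^{i-J}$. Let $V_0$ be the columns of $V$ belonging to $Y_0$. Output
$$Z=[\,QV_0+Y_0\mid Z_1\mid\dots\mid Z_J\,].$$

## 4. ANALYSIS

***Overview.*** We first set up the tables and use them to implement Step 2 in linear time. Then we analyze the quantization. Next we show how to find candidate centers for a small low-dimensional instance. The guarantee for $Z$ closes the section.

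### *Short vectors are processed by table look-up.*

An *atom* is an integer vector of dimension $L^{O(1)}$ with at most $g$ nonzero entries, each of magnitude $L^{O(1)}$. Its list of positions and values is encoded as one integer below $2^{O(g\log L)}$. Only finitely many exponents $O(1)$ occur. So for large $L_0$, every table below, indexed by at most two atoms and an integer of size $L^{O(1)}$, can be filled in time $F$.

A *packed vector* is an integer vector stored as a list of atoms with disjoint supports. To *pack* $x\in\mathbb R^M$ at scale $\lambda\ge\|x\|/L^{O(1)}$, round the entries of $x/\lambda$ toward zero. If $x$ has $\nu$ nonzeros, this takes time $O(\nu+1)$, uses at most $\lceil\nu/g\rceil$ atoms, and represents $x$ with error at most $\lambda\sqrt M$. Thus any relative error $L^{-O(1)}$ is attainable.

Dense vectors of dimension $m$ are cut into $\lceil m/g\rceil$ atoms at fixed positions. Their sums, squared norms and entrywise roundings cost one look-up per atom.

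**Lemma 3.** *(a) If packed vectors $x_j,y_j$ have $a_j,b_j\ge1$ atoms and $w_j\in\mathbb R$, then $\sum_jw_jx_jy_j^T$ can be computed exactly in time $O(F+\sum_ja_jb_j)$.*

*(b) Let $W$ have $m=L^{O(1)}$ rows and $\|W\|\le1$. After $O(F)$ preprocessing, a packed vector $x$ with $a$ atoms can be mapped in time $O(a\lceil m/g\rceil)$ to a packed vector within distance $a\sqrt m$ of $Wx$.*

*Proof.* (a) Keep a counter for each pair of atoms. Add $w_j$ to the counters of all pairs occurring in $(x_j,y_j)$. Then sum the outer products of all pairs, weighted by the counters.

(b) Tabulate the image of every atom under $W$, rounded to integers. Add the $a$ relevant images. □

**Lemma 4.** *Let $m=O(r)$ and $\log h=O(L)$, and let $H\ge L^6$ be a sufficiently large fixed power of $L$.*

*(a) Let $U$ be an $h\times m$ matrix with $\|U\|\le1$. After $O(hF)$ preprocessing, given $x\in\mathbb R^h$ with $\nu$ nonzeros and a scale $\lambda\ge\|x\|/H$, we obtain in time $O(\nu+1)$ a pointer to a packed vector $y$ with $\|\lambda y-U^Tx\|\le\delta H\lambda$. If $\nu\le g$, then $y$ is one of at most $F$ precomputed vectors.*

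*(b) Let $X$ be an $h\times c$ matrix with $\nu$ nonzeros, and let $V$ be a $c\times m$ matrix with $\|V\|\le1$. Then $XV$ can be computed with Frobenius error $O(\delta\|X\|_F)$ in time $O(\nu+hF)+cL^{O(1)}$.*

*Proof.* Put $M=\lceil4rm/\delta^2\rceil$.

(a) Sort the rows of $U$ by decreasing norm and cut them into blocks $U_b$ of $M$ rows. Let $x_b$ be the corresponding parts of $x$. Outside the first block, discard the parts with fewer than $r$ nonzeros. By Cauchy–Schwarz, (5) and $\|U\|_F^2\le m$, this changes $U^Tx$ by at most $\|x\|\sqrt{rm/M}\le\delta\|x\|/2$.

If $\nu<r$, only the first block remains. Pack it at scale $\lambda$ and apply Lemma 3(b). The additional error is at most $2M\sqrt m\,\lambda$. The time is $O(\nu+L^{0.4})$, which is $O(\nu)$ for $\nu>g$. For $\nu\le g$ there is at most one atom, and we return a pointer to its image.

If $\nu\ge r$, pack each remaining part at scale $\|x_b\|/H$, and apply Lemma 3(b) with $U_b^T/\|U_b\|_F$, skipping zero parts and blocks. Unpack, rescale and add the results. A part with $\nu_b$ nonzeros costs $O(\nu_b+r)$, so the total time is $O(\nu)$. The additional error is at most
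$$\frac{2M\sqrt m}H\sum_b\|x_b\|\|U_b\|_F\le\frac{2Mm}H\|x\|.$$
Finally pack the sum at scale $\lambda$. In both cases the claim holds once $H\ge6Mm/\delta$.

(b) Sort the rows of $X$ by decreasing norm and cut them into blocks of $M$ rows. Multiply the first block by $V$ directly. In the other blocks, discard every column part with fewer than $g$ nonzeros. By (5) and Lemma 2, the discarded matrix has spectral norm at most $\sqrt{g/M}\|X\|_F$. Its product with $V$ therefore has Frobenius norm at most $\delta\|X\|_F$.

Pack the remaining column parts and the rows of $V$ with relative error $\delta/\sqrt m$. This changes the product by $O(\delta\|X\|_F)$. Compute the product for each block by Lemma 3(a). A part with $t\ge g$ nonzeros costs $O(t+\lceil t/g\rceil\lceil m/g\rceil)=O(t)$. □

### *The projection takes linear time.*

**Lemma 5.** *Let $X$ have $h$ rows and $\nu$ nonzeros, with $\log h=O(L)$ and no zero columns. In time $O(\nu+hF)$ we can find a matrix $U$ with $O(r)$ orthonormal columns and $\|(I-UU^T)X\|=O(\|X\|_F/\sqrt r)$.*

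*Proof.* We use repeatedly that the squared spectral norm of a stack of matrices is at most the sum of their squared spectral norms.

*A slow method.* Put $r'=r\lceil\log_22h\rceil^2$ and build a balanced binary tree on the rows. At each node, stack the matrices of the children into a matrix $P$. Pass on $U_P^TP$, where $U_P$ holds the first $r'$ principal directions of $P^T$, or all of them if there are fewer.

By (4), one level causes spectral error at most $\sqrt{2/r'}\|X\|_F$. Frobenius norms do not grow and the left factors are orthonormal, so all levels together cause error at most $\sqrt{2/r}\|X\|_F$. At the root keep only $r$ directions, which adds at most the same error. Multiplying the left factors from the root downward gives $U$. The matrix at a node is supported on the columns used by the rows below it. Hence the time is $(\nu+h)L^{c_0}$ for an absolute constant $c_0$.

*Reducing the number of nonzeros.* Sort the rows by decreasing norm. Cut them into *large* blocks of $L^{2.4}$ rows, and cut these into *small* blocks of $L^{1.8}=g^2$ rows. Put $t=L^{1.2}$.

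For each small block, move all column parts with at least $t$ nonzeros into a matrix, the *piece* of that block. Then do the same for each large block with the remaining entries. What is still left in the first large block forms a special piece $P_0$. Discard all other entries. By (5) and Lemma 2, they have squared spectral norm at most $L^{-1.2}\|X\|_F^2\le\|X\|_F^2/r$.

Every column of a piece has at most $g^2$ nonzeros. For a large block this holds because each of its $L^{0.6}$ small blocks contributes fewer than $t$. Pack all these columns with relative error $\delta$. Since $\lceil u/g\rceil^2=O(u)$ for $1\le u\le g^2$, Lemma 3(a) gives $PP^T$ for all packed pieces $P$ in total time $O(\nu+hF)$. Let $U_P$ hold the first $r$ principal directions of $P^T$. Then
$$\|(I-U_PU_P^T)P\|^2\le2\|P\|_F^2/r.$$

For $P\ne P_0$, compute $U_P^TP$ with Frobenius error $\delta\|P\|_F$ by Lemma 3(b), using a fine enough packing, and unpack it. A column with $u$ nonzeros costs $O(u+r)=O(u)$, since $u\ge t$. Stack the results into a matrix $X'$. It has at most $2h$ rows and at most $\nu r/t=\nu L^{-0.1}$ nonzeros, and $\|X'\|_F\le2\|X\|_F$.

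Extend the columns of the matrices $U_P$ by zeros to $\mathbb R^h$, and collect those with $P\ne P_0$ in a matrix $W$. They form two orthonormal families, one for each block size, so $\|W\|\le\sqrt2$. Pieces in the same family occupy disjoint rows. Therefore
$$\|X-WX'-U_{P_0}U_{P_0}^TP_0\|=O(\|X\|_F/\sqrt r).$$
If $U'$ satisfies the lemma for $X'$, an orthonormal basis of the columns of $WU'$ and $U_{P_0}$ thus satisfies it for $X$, with larger constants. After $\lceil10c_0\rceil$ such reductions, the slow method takes time $O(\nu+hF)$. □

From now on $H$ is fixed as in Lemma 4.

**Lemma 6.** *In linear time we can compute a matrix $V$ with $O(r)$ orthonormal columns, the first $k_0$ of which span the vectors $q_j$, and a matrix $Y$ such that*
$$\|R(I-VV^T)\|^2=O(\Gamma/r),\qquad\|Y-RV\|_F=O(\delta\sqrt\Gamma).$$
*Row $p$ of $Y$ is $\lambda_py_p$, where $y_p$ is packed and has norm $O(H)$. The scales $\lambda_p$ take $O(L)$ values, and $\sum_p(H\lambda_p)^2=O(\Gamma)$. Only $O(N/g)+F^{O(1)}$ rows are stored, with multiplicities, and each represents points from one cluster of $\mathcal C_0$.*

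*Proof.* Split $R$ into its rows with at least $F$ nonzeros and its other rows. In each part, delete every column for which the rows that are nonzero there have total squared norm below $\delta^2\Gamma/r$. This writes $R=R_1+R_2+E$, where $R_1$ comes from the long rows, and $\|E\|\le2\delta\sqrt{\Gamma/r}$ by Lemma 2.

The matrix $R_1$ has at most $2N/F$ nonzero rows. By double counting, $R_1$ has at most $3sr/\delta^2$ nonzero columns and $R_2$ has at most $Fr/\delta^2$. After omitting zero rows and columns, the overheads in Lemmas 4 and 5 are therefore within linear time for both $R_1$ and $R_2^T$.

Apply Lemma 5 to $R_1$ and $R_2^T$, obtaining $U_1$ and $U_2$. Apply Lemma 4(a) to each column $x$ of $R_1$, at scale $\|x\|/H$, and unpack. This gives $S$ with $\|S-U_1^TR_1\|_F\le\delta\sqrt\Gamma$, and hence $\|R_1-U_1S\|=O(\sqrt{\Gamma/r})$.

Obtain $V$ by Gram–Schmidt from the vectors $q_j$, the rows of $S$ and the columns of $U_2$. Together they use only $(s+F)L^{O(1)}$ coordinates. Each of $R_1,R_2,E$ has norm $O(\sqrt{\Gamma/r})$ after multiplication by $I-VV^T$. This proves the first bound.

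We may ignore $EV$, whose Frobenius norm is $O(\delta\sqrt\Gamma)$. Compute $R_1V$ by Lemma 4(b) and pack its rows. Compute the rows of $R_2V$ by Lemma 4(a). In both cases restrict $V$ to the relevant coordinates.

For the scales, let $H\lambda_p=2^{i_p}\sqrt{\Gamma/n}$, where $i_p\ge0$ is least such that this bounds the norm of the vector being packed or multiplied. Then $\sum_p4^{i_p}=O(n)$. So all $i_p$ are $O(\log n)$ and are found by doubling in total time $O(n)$. Moreover $\sum_p(H\lambda_p)^2=O(\Gamma)$. Row $p$ incurs error at most $\delta H\lambda_p$ in this last step, which proves the second bound.

There are $O(N/g)$ rows that are long or have more than $g$ nonzeros in $R_2$. Every other row points to one of $F$ vectors. Merge those with the same pointer, scale and cluster. □

We may now spend time $O(g)$ on each stored row. A Gram matrix computation or an application of Lemma 3(b) costs only $O(L^{0.4})$ per stored row. Applying Lemma 3(b) to all rows, in dimension $O(r)$, causes Frobenius error $O(L\sqrt\Gamma/H)$, which is at most
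$$e:=\delta\sqrt\Gamma/L.$$
In particular, Step 3 takes linear time and preserves the bounds of Lemma 6.

### *A constant number of bits per coordinate suffices.*

**Lemma 7.** *Let $X$ have $m=O(r)$ columns and rows $\lambda_px_p$, stored as in Lemma 6, and let $0<\eta\le1$. In time $O(\sqrt L)$ per stored row, plus $F^{O(1)}$, we can label the rows with at most $(O(1)/\eta)^mL^{O(\log L)}$ distinct labels. Each label determines a vector, computable in time $L^{O(1)}$, and the matrix $\hat X$ of these vectors satisfies*
$$\|X-\hat X\|=O\big(\eta\|X\|_F/\sqrt m+\delta\sqrt\Gamma\big).$$

*Proof.* To *$\eta$-round* $x\in\mathbb Z^m$, take the largest power of two $u\le\max\{1,\eta\|x\|/\sqrt m\}$ and round all entries toward zero to multiples of $u$. The error is at most $\eta\|x\|$. The result is $u$ times an integer vector of norm at most $2\sqrt m/\eta$. By comparing volumes, there are $(O(1)/\eta)^m$ such vectors. There are $O(\log L)$ choices of $u$.

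Start with $X^{(0)}=X$. The matrix $X^{(j)}$ will have $d_j=\lfloor m/2^j\rfloor$ columns. While $d_j\ge1$, do the following.

1. Round the integer rows of $X^{(j)}$, with accuracy $\eta$ if $j=0$ and $1/2$ otherwise. With the scales restored, call the result $B^{(j)}$, and put $E^{(j)}=X^{(j)}-B^{(j)}$.
2. Find the first $d_{j+1}$ principal directions $U_j$ of $E^{(j)}$, using Lemma 3(a).
3. Compute $X^{(j+1)}$, equal to $E^{(j)}U_j$ up to Frobenius error $e$, using Lemma 3(b).

There are $O(\log L)$ rounds, and all integer rows keep norm $O(H)$. This gives the time bound. Define
$$\hat X=\sum_jB^{(j)}U_{j-1}^T\cdots U_0^T.$$
The label of a row consists of its scale and its rounded vectors. Since $\sum_{j\ge1}d_j\le m$, the number of labels is as claimed.

Put $f_j=\|E^{(j)}\|_F$. Then $f_0\le\eta\|X\|_F$ and $f_{j+1}\le(f_j+e)/2$, so $f_j\le2^{-j}\eta\|X\|_F+e$. By (4),
$$\|X^{(j)}-B^{(j)}-X^{(j+1)}U_j^T\|\le2f_j/\sqrt{d_j}+e.$$
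These errors sum to an upper bound on $\|X-\hat X\|$. Since $d_j\ge m/2^{j+1}$, their sum is $O(\eta\|X\|_F/\sqrt m+e\log L)$. □

### *A small centroid set can be found without sampling.*

Here $Z$ is any matrix with rows $z_1,\dots,z_n\in\mathbb R^D$, given by $m$ types, and $G\ge\mathbf{OPT}(Z)$ is a positive number. For nonzero $w\in[0,1]^n$ let $\mu(w)=\sum_pw_pz_p/\sum_pw_p$. Fix $b>0$ and $\gamma\ge G/k$, and put $\rho=\sqrt{\gamma/b}$. Define
$$\mathcal M=\Big\{\mu(w):\ \sum_pw_p\ge b/2,\ \ \sum_pw_p\|z_p-\mu(w)\|^2\le3\gamma\Big\}.$$

We use two standard results.

- *Sudakov's inequality* [17, Theorem 3.18]. A bounded set $K\subset\mathbb R^D$ can be covered by $\exp(O(\omega^2/a^2))$ balls of radius $a$, where $\omega=\mathbf E\sup_{x\in K}\langle\xi,x\rangle$ and $\xi$ is standard Gaussian.
- *The Frank–Wolfe method* (see [4]). Over a polytope of diameter $O(1)$, the squared distance to a given point can be minimized with additive error $\theta^2$ using $O(1/\theta^2)$ linear optimizations.

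**Lemma 8.** *For $0<\theta\le1$, the set $\mathcal M$ can be covered by $k^{O(1/\theta^2)}$ balls of radius $\theta\rho$.*

*Proof.* Start with $k$ optimal centers. While some additional center lowers the cost by more than $\gamma$, add it. This ends with at most $2k$ centers. Write $z_p=o_p+v_p$, where $o_p$ is the nearest of them. Then $\sum_p\|v_p\|^2\le k\gamma$.

Let $w$ be as in the definition of $\mathcal M$. Adding the center $\mu(w)$ gains at most $\gamma$, so $\sum_pw_p\|v_p\|^2\le4\gamma$. It follows that $\sum_pw_p\|o_p-\mu(w)\|^2\le14\gamma$. Write $\mu(w)=\bar o+\bar v$, using weighted means.

The point $\bar o$ is the mean of a distribution of variance at most $28\rho^2$ on at most $2k$ fixed points. By the sampling argument of Maurey and of [13], some average of $\lceil112/\theta^2\rceil$ of these points lies within $\theta\rho/2$ of $\bar o$. There are $k^{O(1/\theta^2)}$ such averages.

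Choose $\tau=O(\sqrt{\log k})$ so that a standard normal variable $\zeta$ has $\mathbf E[\zeta^2\mathbf 1_{|\zeta|>\tau}]\le1/k$. By convexity,
$$\langle\xi,\bar v\rangle^2\le\frac2b\sum_pw_p\langle\xi,v_p\rangle^2\le\frac2b\Big(4\gamma\tau^2+\sum_p\langle\xi,v_p\rangle^2\,\mathbf 1_{|\langle\xi,v_p\rangle|>\tau\|v_p\|}\Big).$$
The right side does not depend on $w$, and its expectation is $O(\rho^2\log k)$. By Sudakov's inequality, the possible vectors $\bar v$ are covered by $k^{O(1/\theta^2)}$ balls of radius $\theta\rho/2$. Adding the two covers proves the lemma. □

**Lemma 9.** *In time $2^{O(D)}k^{O(1/\epsilon)}\mathrm{poly}(m,\log n)$ we can compute a set $\mathcal T$ of at most $k^{O(1/\epsilon)}\log n$ points with the following property. For every clustering $\mathcal C=(C_j)$ with $\mathbf{cost}(Z,\mathcal C)\le G$, there are $c_j\in\mathcal T$ with*
$$\sum_j\sum_{p\in C_j}\|z_p-c_j\|^2\le\mathbf{cost}(Z,\mathcal C)+\epsilon G.$$

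*Proof.* Fix $b$ and $\gamma$. Call a point a *target* if it is the centroid of a set of at least $b$ rows with cost at most $\gamma$.

*A test.* For $c\in\mathbb R^D$ and $\theta\le1/4$, consider the polytope
$$K_c=\Big\{\sum_pw_p\Big(\frac{z_p-c}{b\rho},\frac1b\Big):\ w\in[0,1]^n,\ \sum_pw_p\Big(\frac1b+\frac{\|z_p-c\|^2}\gamma\Big)\le3\Big\}.$$
By Cauchy–Schwarz it has diameter $O(1)$. Linear optimization over it is a fractional knapsack problem on the $m$ types. Run Frank–Wolfe with additive error $\theta^2$ toward the point $(0,1)$. *Accept* $c$ if the resulting point is within $2\theta$ of $(0,1)$.

If $c$ is within $\theta\rho$ of a target, it is accepted. Indeed, uniform weights of total $b$ on the target's set are feasible and give a point within $\theta$ of $(0,1)$.

Conversely, if $c$ is accepted, the resulting weights have $\sum_pw_p\ge b/2$ and $\|\mu(w)-c\|\le4\theta\rho$. Their cost about $\mu(w)$ is at most their cost about $c$, which is at most $3\gamma$. So $c$ is within $4\theta\rho$ of $\mathcal M$.

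*Refinement.* For $\theta=1/2,1/4,\dots$ we build a list $\mathcal T_\theta$ that has a point within $11\theta\rho$ of every target. The $m$ types serve as $\mathcal T_{1/2}$, since every target is within $\rho$ of a row.

Given $\mathcal T_{2\theta}$, take a cubic grid of covering radius $\theta\rho$ in the ball of radius $23\theta\rho$ around each of its points. Each grid has $2^{O(D)}$ points. Test them all. Let $\mathcal T_\theta$ be a maximal subset of the accepted points with pairwise distances above $10\theta\rho$.

Every target is within $\theta\rho$ of an accepted point, so the invariant holds. Every point of $\mathcal T_\theta$ is within $5\theta\rho$ of the center of a ball from Lemma 8, and no two share such a center. Thus $|\mathcal T_\theta|\le k^{O(1/\theta^2)}$. Stop at the first $\theta$ with $\theta^2\le\epsilon/726$.

Let $\mathcal T$ be the union of the final lists over all powers of two $1\le b\le n$ and all $\gamma=2^iG/k$ with $0\le i\le\lceil\log_2k\rceil$. For a nonempty cluster $C_j$, choose $b_j\in(|C_j|/2,|C_j|]$ and the least $\gamma_j$ bounding its cost. Then $\sum_j\gamma_j\le3G$. Moving each centroid to the nearest point of $\mathcal T$ adds at most $\sum_j|C_j|\cdot121\theta^2\gamma_j/b_j\le\epsilon G$. □

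### *The coreset.*

**Theorem 10.** *The matrix $Z$ of Section 3 has $O(k/\epsilon)$ columns and $k^{O(k)}2^{O(k/\epsilon)}F^{O(1)}$ types. It is computed deterministically in linear time plus $L^{O(1)}$ time per type. Put $\beta=L^{-0.1}\mathbf{cost}(A,\mathcal C_0)$. There is a number $\Delta$ such that every clustering $\mathcal C$ satisfies*
$$|\mathbf{cost}(A,\mathcal C)-\mathbf{cost}(Z,\mathcal C)-\Delta|=O(\epsilon)\,(\mathbf{cost}(A,\mathcal C)+\beta),\tag{6}$$
$$\mathbf{cost}(Z,\mathcal C)=O(\mathbf{cost}(A,\mathcal C)+\beta).\tag{7}$$

*Proof.* The type of a point consists of its cluster in $\mathcal C_0$, its row of $Y_0$, and its $J$ labels. There are $L^{O(k)}$ possible rows of $Y_0$. Since $\sum_im_i(J-i+1)=O(m_J)=O(k/\epsilon)$, there are $2^{O(k/\epsilon)}L^{O(\log^2L)}$ possible tuples of labels. With (3) this bounds the number of types. Step 4, including a radix sort of the types as strings of atoms, takes time $O(\sqrt L\log L)=O(g)$ per stored row, plus $F^{O(1)}$.

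Put $\Lambda=\mathbf{OPT}+\beta$. Then $L^{-0.1}\Gamma=O(\Lambda)$ and $\Lambda\le\mathbf{cost}(A,\mathcal C)+\beta$.

Let $V'$ be $V$ without its first $k_0$ columns. Then $RV'=AV'$, and this matrix is within Frobenius distance $\sqrt{\mathbf{OPT}}$ of a matrix of rank at most $k$. For $j\ge2k$, the $(j+1)$st squared singular value of the corresponding part of $Y$ is therefore $O((\mathbf{OPT}+\delta^2\Gamma)/j)$. By (4), and since $m_J=O(L)$,
$$\|Y_i\|^2=O(\Lambda/m_i),\qquad\|Y_i\|_F^2=O(\Lambda)\quad(1\le i\le J),\qquad\|Y_\infty\|^2=O(\epsilon\Lambda/k).$$
As $\eta_i\ge L^{-2}$, Lemma 7 gives $\|Y_i-Z_i\|=O(\eta_i\sqrt{\Lambda/m_i})$. Consequently
$$\sum_{i=1}^J\|Y_iY_i^T-Z_iZ_i^T\|=O\Big(\sum_i\frac{\eta_i\Lambda}{m_i}\Big)=O(\epsilon\Lambda/k),\qquad\sum_{i=1}^J\|Y_i-Z_i\|_F^2=O(\Lambda).\tag{8}$$

We pass from $A$ to $Z$ in three steps.

1. *From $A$ to $AV$.* We have $AA^T-AVV^TA^T=R(I-VV^T)R^T$. Its norm is $O(\Gamma/r)=O(\epsilon\Lambda/k)$, because $r\ge L^{0.1}k/\epsilon$. By (2), the cost changes by a fixed offset plus $O(\epsilon\Lambda)$.
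2. *From $AV$ to $QV+Y$.* By (1), the cost changes by at most $\epsilon\,\mathbf{cost}(A,\mathcal C)+O(\delta^2\Gamma/\epsilon)$. The last term is $O(\epsilon\Lambda)$.
3. *From $QV+Y$ to $Z$.* The matrix $QV$ vanishes outside its first $k_0$ columns. By (2), (8) and the bound on $Y_\infty$, the cost changes by a fixed offset plus $O(\epsilon\Lambda)$.

This proves (6). By (8), $Z$ is within Frobenius distance $O(\sqrt\Lambda)$ of a column submatrix of $AV$. Now (1) gives (7). □

## 5. APPLICATIONS

### 5.1 A k-Means PTAS

It remains to supply the first clustering.

**Lemma 11.** *A clustering of cost at most $L^{O(1)}\mathbf{OPT}$ can be computed deterministically in linear time plus $O(n\log k)$.*

*Proof.* *Approximate nearest neighbors.* Given $O(k)$ pivots, let $v_1,\dots,v_M$ be their normalized nonzero differences, so $M=O(k^2)$. Following [2], start with arbitrary signs $\chi_i$ and put $u=\sum_i\chi_iv_i$. While $\chi_i\langle u,v_i\rangle<1/2$ for some $i$, flip $\chi_i$. Each flip raises $\|u\|^2\le M^2$ by more than $2$, so there are at most $M^2$ flips.

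Sort the pivots by their inner products with $u$. For a query $p$, return the pivot $q'$ nearest in this projection. If $q$ is the true nearest pivot, then
$$\tfrac12\|q-q'\|\le|\langle u,q-q'\rangle|\le2M\|p-q\|.$$
Hence $\|p-q'\|\le\kappa\|p-q\|$ for a fixed $\kappa=O(k^2)$. A query with $\nu$ nonzeros, including the computation of $\|p-q'\|$, takes time $O(\nu+\log k)$.

*Shrinking the input.* Sort the points by decreasing number of nonzeros. Cut them into blocks of $B=L^c$ points, for a constant $c$ chosen below. Let $s_b$ be the largest number of nonzeros of a point in block $b$. By (5), $\sum_b(s_b+1)\le N/B+s+1$.

In a block, let $S$ be the set of unfinished points. If $|S|\le4k$, make each of them its own pivot. Otherwise split $S$ evenly into $4k$ batches and start with one arbitrary pivot from $S$. Process the batches in order. Assign the points of batch $i$ to approximate nearest pivots, and let $a_i$ be the largest resulting distance. Add a point attaining $a_i$ to the pivots and rebuild the structure.

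The $k$ batches with the largest $a_i$ remain unfinished. They contain at most $|S|/2$ points, and we repeat on them with a fresh set of pivots. Let $a$ be the $(k+1)$st largest of the $a_i$. The pivots added by the top $k+1$ batches have pairwise distances at least $a/\kappa$. Two of them share an optimal cluster of the block, so the optimum of the block is at least $a^2/(2\kappa^2)$. Every point finished in this round is within $a$ of its pivot.

The optima of the blocks sum to at most $\mathbf{OPT}$. So moving all points to their pivots has total squared length at most $2B\kappa^2\mathbf{OPT}$. The queries take time $O(N+Bs+n\log k)$, and the rebuilding takes time $k^{O(1)}\log B\cdot(N/B+s+1)$. We are left with a weighted set $P'$ that has $O(k\log B)(N/B+s+1)$ points and nonzeros.

*Clustering $P'$.* Following [8], build a balanced binary tree on $P'$. A leaf has its point as its only center. At an inner node $v$, take the union $X$ of the centers of the children. While $|X|>k$, delete the center whose removal least increases the cost of the points below $v$.

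Let $O$ be optimal centers for these points, with cost $\mathbf{OPT}_v$. Let $X^*$ consist of a nearest member of $X$ for each center in $O$. The triangle inequality gives $\mathrm{dist}(p,X^*)\le\mathrm{dist}(p,X)+2\,\mathrm{dist}(p,O)$. Some center lies outside $X^*$, so each deletion raises the square root of the cost by at most $2\sqrt{\mathbf{OPT}_v}$.

There are at most $k$ deletions per node, and the values $\mathbf{OPT}_v$ on one level sum to at most $\mathbf{OPT}(P')$. By Minkowski's inequality, the centers at the root have cost at most $(2k\lceil\log_2n\rceil)^2\mathbf{OPT}(P')$. The time is $k^{O(1)}\log n$ times the size of $P'$. This and the rebuilding take linear time when $c$ is large enough.

Assign every input point to the center nearest to its pivot. Minkowski's inequality, applied to the movement of the points in both directions, bounds the cost by $L^{O(1)}\mathbf{OPT}$. □

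**Theorem 12.** *Given $n$ points in $\mathbb R^d$ with $\mathrm{nnz}$ nonzero coordinates in total and at most $s$ each, a deterministic algorithm computes a $(1+\epsilon)$-approximate k-means clustering and its centroids in time*
$$O(\mathrm{nnz}+d+n\log k)+s\cdot\mathrm{poly}(k/\epsilon,\log n)+k^{O(k/\epsilon)}.$$

*Proof.* We describe a phase that improves a clustering $\mathcal C_0$. If its cost is zero, we stop. Otherwise compute $Z$ by Theorem 10 and put $G_0=\mathbf{cost}(Z,\mathcal C_0)$. By (7), $G_0=O(\mathbf{cost}(A,\mathcal C_0))$.

Given $G_i>0$, compute the set $\mathcal T$ of Lemma 9 for $G=G_i$. Try all $k$-tuples from $\mathcal T$, assigning each type to its nearest center. Let $G_{i+1}$ be the cost on $Z$ of the best clustering found. Then
$$\mathbf{OPT}(Z)\le G_{i+1}\le\mathbf{OPT}(Z)+\epsilon G_i.$$
After $\lceil\log_2L\rceil+1$ iterations, or as soon as $G_i=0$, we have a clustering $\mathcal C_1$ with
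$$\mathbf{cost}(Z,\mathcal C_1)\le(1+2\epsilon)\mathbf{OPT}(Z)+\epsilon G_0/L.$$
Apply (6) to $\mathcal C_1$, and apply (6) and (7) to an optimal clustering of $A$. The offset cancels, and for an absolute constant $K$,
$$\mathbf{cost}(A,\mathcal C_1)\le(1+K\epsilon)\mathbf{OPT}+K\epsilon L^{-0.1}\mathbf{cost}(A,\mathcal C_0).$$

We may assume $K\epsilon\le1$. Starting from Lemma 11, a constant number of phases brings the cost to $O(\mathbf{OPT})$. One more brings it to $(1+O(\epsilon))\mathbf{OPT}$. Rescale $\epsilon$. The centroids are computed, in sparse form, in time $O(N)$.

By (3), the search in one phase takes time $k^{O(k/\epsilon)}F^{O(1)}$. Using $xy\le x^2+y^2$ and (3) again, this is $k^{O(k/\epsilon)}+O(n)$. Everything else takes linear time plus $O(n\log k)$. □

### 5.2 Constraints on Cluster Sizes

Theorem 10 and Lemma 9 apply to clusterings that do not assign points to their nearest centers. This gives the following extension.

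**Theorem 13.** *Suppose each of the $k$ clusters has prescribed integer lower and upper bounds on its size, and some clustering satisfies them. Then a $(1+\epsilon)$-approximation of the best feasible clustering can be computed deterministically within the time bound of Theorem 12.*

*Proof.* Let $\mathcal C^*$ be an optimal feasible clustering. Compute an unconstrained 2-approximation $\mathcal C_0$, and then $Z$. If $\mathcal C_0$ has cost zero, there are at most $k$ distinct points, and we take their coordinates in an orthonormal basis of their span as $Z$. In either case (6) and (7) hold with $\beta=O(\mathbf{OPT})$.

For $k$ given centers, the best feasible assignment is a transportation problem between types and clusters. It has an integral optimum that can be found in time polynomial in $k$ and the number of types [20].

Solve this problem for every $k$-tuple, with repetition, of centroids of $\mathcal C_0$ in $Z$. Let $G$ be the least value found. It is at least the feasible optimum of $Z$, and if $G=0$ that optimum has been found. Send each cluster of $\mathcal C^*$ to the centroid of $\mathcal C_0$ nearest to its own centroid. The inequality $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ and (7) give
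$$G\le3\,\mathbf{cost}(Z,\mathcal C^*)+2\,\mathbf{cost}(Z,\mathcal C_0)=O(\mathbf{cost}(A,\mathcal C^*)).$$

Now solve the transportation problem for all $k$-tuples from the set $\mathcal T$ of Lemma 9. The best result exceeds the feasible optimum of $Z$ by at most $\epsilon G$. By (6), it is a $(1+O(\epsilon))$-approximation for $A$. Rescale $\epsilon$ and distribute the points of each type according to the flow. The time is bounded as in Theorem 12. □
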